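# Privileged Information Is More Than Instance Weights: SVM+ and the Limits of Weighted SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Every SVM+ solution is also a solution of a weighted SVM. This is often read as saying that privileged features can be replaced by instance weights. We show that the replacement fails if the teacher annotates each example separately, as in the privileged information model. From $n$ examples in dimension $d$, a weighted SVM cannot approach the target faster than at the rate $d/n$, up to a factor $n^{-O(1/d)}$. This holds for every weighting rule, even one that knows the target. SVM+ with the oracle slack as its only privileged feature recovers the target exactly, and on Gaussian data it needs only $O(d)$ examples. The barrier is caused by the loss function. It holds for all losses of polynomial type and disappears for light-tailed ones. For logistic regression with weights spread over a ratio $e^W\ge n$, the optimal rate is $d/(nW)$.

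## 1 Introduction: teachers, privileged features, and instance weights

A teacher can help a learner by annotating the training examples. One kind of annotation is an instance weight, which scales the loss on an example, with weight zero removing it. Another is a privileged feature, an extra description that will be missing at test time. Vapnik and Vashist (2009) proposed the second kind under the name of learning using privileged information (LUPI), together with the SVM+ algorithm. Their motivation was that a teacher who reveals the slacks of the best classifier improves the rate from $1/\sqrt n$ to about $1/n$.

Lapin, Hein, and Schiele (2014) connected the two kinds. They proved that any SVM+ solution solves a weighted SVM (WSVM) problem, and concluded that weights can express the same prior knowledge as privileged features. They left open how the weights should be chosen.

The weights in their theorem are sums of SVM+ dual variables. They depend on the whole sample and become known only after SVM+ has been solved. A privileged feature, in contrast, belongs to a single example. The statistical question therefore remains: *can a teacher hand out weights in place of privileged features, and how much can the best weights achieve?*

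The usual tools do not answer it. The digits of a single weight can spell out the target, so there is no information-theoretic lower bound. Weights may change with $n$ and have no moments, so the asymptotic theory of M-estimators does not apply. Convexity alone cannot decide the matter either, since the answer turns out to differ between the hinge loss and the logistic loss.

### 1.1 Our contributions

- We prove a lower bound for *all* per-example weighting rules. It allows arbitrary labels and covers every stationary point of a large class of losses, convex or not. It also covers logistic regression with weights of bounded range.

- We show that tuning the rule on the sample helps little. To get angular error $\varepsilon\ll d/n$, the rule has to depend on at least about $d\log(d/(n\varepsilon))$ bits of information about the sample.

- We show that SVM+ with oracle slacks returns the hinge risk minimizer exactly, except with exponentially small probability, and that it is stable under errors in the slacks. The gap in sample complexity between SVM+ and WSVM is thus unbounded, and it favors SVM+.

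- We construct rules that match the lower bounds on Gaussian data. Under mild conditions, this characterizes the losses for which weights can replace privileged features.

### 1.2 Related work

Pechyony and Vapnik (2010) gave conditions for fast rates of privileged empirical risk minimization. Sharoni and Sabato (2023) corrected its capacity analysis, and Provodin et al. (2024) argue that theoretical support for LUPI remains thin. Exact transfer of a linear teacher through soft labels was proved by Phuong and Lampert (2019). Our SVM+ result is a counterpart for slacks, and its proof uses the idea of exact regularization of linear programs (Mangasarian and Meyer, 1979).

The work closest to our lower bound concerns data selection. Sorscher et al. (2022) study pruning by margin, and Ayed and Hayou (2023) show that score-based pruning can be inconsistent. Kolossov et al. (2024) derive the asymptotics of label-free selection and weighting schemes. Zhang et al. (2025) improve conditional risk bounds by weighting. We know of no earlier finite-sample limit valid for every rule that may use the labels and the target. A teacher who sees the entire sample is stronger: Ma et al. (2018) obtain the rate $1/n^2$ for thresholds on the line.

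Wang et al. (2022) show that fixed weights affect the limit of unregularized training for polynomially tailed losses, although they do not for exponentially tailed ones. They also note that weights act like additive margin corrections in the second case. We use that observation with weights that grow with the scale of the classifier, which reverses the comparison. Our light tail condition is that of Rosset, Zhu, and Hastie (2003).

### 1.3 Organization

Section 2 describes the model. The lower bound, which is our main result, is in Section 3. Section 4 analyzes SVM+. Section 5 gives optimal weights and compares the learners. The proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 The setting and notation

Examples $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$. We use the linear kernel and write $f(x)=\langle w,x\rangle+b$, $\theta=(w,b)$, and $z_i=y_i(x_i,1)$. The teacher wants $w$ to point along a unit vector $u$. Each input is split as
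$$x=su+g,\qquad s=\langle u,x\rangle,\qquad g\in u^\perp .$$
Matrix norms are operator norms. The letters $\kappa$ and $\Gamma$ denote small and large positive constants, which may differ between statements.

**Definition 1.** For $L\ge1$, the input $X$ is *$L$-regular* if its component $g$ has a density on $u^\perp$ bounded by $L^{d-1}$, and if for every unit vector $h$ and interval $I$
$$\mathbb E\big[e^{\langle h,X\rangle^2/L^2}\,\mathbf 1\{s\in I\}\big]\le L\min\{1,|I|\}.\tag{2.1}$$

The standard Gaussian is 2-regular. Any mixture of Gaussians whose means have bounded norm, and whose covariance eigenvalues are bounded above and below, is regular with $L$ independent of $d$.

Matching bounds are stated in the *noisy Gaussian model*. Here $X\sim N(0,I_d)$, and $Y$ is $\operatorname{sign}s$ flipped independently with a fixed probability $\eta\in(0,1/2)$. Let $\mathcal E(f)$ be the classification error of $f$ minus the Bayes error. For $w=Ku+v\ne0$ with $v\in u^\perp$,
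$$\frac{1-2\eta}{2\pi}\angle(w,u)\le\mathcal E(f),\qquad\text{and}\qquad \mathcal E(f)\le\frac{\|(v,b)\|}{K}\ \text{ if }K>0 .\tag{2.2}$$
See Appendix B.3. If $w=0$, then $\mathcal E(f)=1/2-\eta$.

### 2.2 The optimization problems

Given a locally Lipschitz loss $\ell$ and weights $c_i\ge0$, the weighted learner solves
$$\min_{w,b}\ \tfrac12\|w\|^2+\sum_{i=1}^nc_i\,\ell(y_if(x_i)).\tag{2.3}$$
WSVM is the case $\ell(t)=[1-t]_+$. Put $\psi=-\ell'$, with $\psi=0$ where the derivative does not exist. We call $(w,b)$ *stationary* if $w=\sum_i\alpha_ix_i$ for real numbers $\alpha_i$ such that
$$\alpha_i=c_iy_i\psi(y_if(x_i))\quad\text{whenever $\ell$ is $C^1$ near }y_if(x_i).$$
Every local minimizer is stationary.

Given scalar privileged features $\tilde x_i$ and parameters $C>0$, $\gamma\ge0$, SVM+ solves
$$\begin{aligned}\min_{w,b,\tilde w,\tilde b}\quad&\tfrac12\|w\|^2+\tfrac\gamma2\tilde w^2+C\sum_{i=1}^n(\tilde w\tilde x_i+\tilde b)\\ \text{s.t.}\quad&y_if(x_i)\ge1-(\tilde w\tilde x_i+\tilde b),\qquad\tilde w\tilde x_i+\tilde b\ge0 .\end{aligned}\tag{2.4}$$

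### 2.3 Weighting rules

In LUPI the triples $(x_i,y_i,\tilde x_i)$ are i.i.d. We ask the same of weights.

**Definition 2.** A *weighting rule* is a conditional law of a weight $c\in[0,\infty)$ given $(x,y)$, applied independently to each example. It has *log-range $W$* if its positive values lie in a fixed interval $[c_0,e^Wc_0]$ with $c_0>0$.

A rule may depend on $u$, $n$, $\ell$, and the data distribution. Examples are the weights $\mathbb P(y\mid x)^\tau$ of Lapin et al., any function of an example and its privileged features, and any scoring model trained on independent data.

### 2.4 Loss functions

We call a loss *elementary* if it is definable, with parameters, in the real field with exponentiation. This includes all formulas built from arithmetic, real powers, $\exp$, $\log$, and finitely many case distinctions.

**Definition 3.** A loss has *polynomial type* if it is elementary, is $C^2$ outside a finite nonempty set $\Sigma$, and for some $A\ge1$ satisfies
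$$|\psi'(t)|\le\frac{A\,|\psi(t)|}{\operatorname{dist}(t,\Sigma)},\qquad t\notin\Sigma .\tag{2.5}$$
A loss is *standard* if it is convex and nonincreasing with $\ell(0)>0=\inf\ell$. A standard loss is *light-tailed* if $\ell>0$ and, for every $\lambda>1$, $\ell(\lambda t)/\ell(t)\to0$ as $t\to\infty$.

Every piecewise polynomial loss has polynomial type: put into $\Sigma$ the breakpoints and the real parts of the roots of the nonzero pieces of $\psi$. This covers the hinge, squared hinge, least squares, Huber, and ramp losses, and the smoothed hinge of Lapin et al. Tails of the form $t^{-k}$ are also allowed. The logistic and exponential losses are light-tailed.

## 3 How much can instance weights teach?

### 3.1 A lower bound for every rule

**Theorem 1.** *Let $X$ be $L$-regular and let the labels have any conditional law. Fix a weighting rule, and assume one of the following.*

*(i) The loss has polynomial type and the rule is arbitrary. In this case set $W=1$.*

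*(ii) The loss is $\log(1+e^{-t})$ and the rule has log-range $W\ge\log n$.*

*There are $\kappa,\Gamma,d_0$, depending only on $\ell$ and $L$, such that for all $n\ge d\ge d_0$ and $\beta\in(0,1)$ the following holds with probability at least $1-\beta$. Every stationary point of (2.3) with $w\ne0$ satisfies*
$$\angle(w,u)\ \ge\ \kappa\,\frac d{nW}\Big(\frac\beta{nW}\Big)^{\Gamma/d}.$$

For WSVM and $n\le2^d$, the angle is therefore $\Omega(d/n)$ with probability $1-2^{-d}$. The constants do not depend on the rule.

Here is the idea of the proof. If $w$ is nearly parallel to $u$, the sum $\sum_i\alpha_ig_i$ must nearly cancel. We round each example to a *type*, which consists of its label, a rounded $s_i$, and a rounded weight. Although the weights may have any magnitudes, $O(\log n)$ bits per type suffice. Given the types, the vectors $g_i$ are still independent and well spread.

An angle well below $d/n$ then forces $\alpha$ to be almost determined by the types and three scalars, except on at most $(d-1)/2$ coordinates. So few free coordinates cannot produce the cancellation.

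### 3.2 Weights that depend on the sample

A union bound, applied to Theorem 1 with $\beta2^{-B}$ in place of $\beta$, extends the result to tuned rules.

**Corollary 2.** *In case (i) of Theorem 1, fix $2^B$ rules and select one of them after seeing the sample and all their outputs. With probability at least $1-\beta$, every stationary point with $w\ne0$ satisfies*
$$\angle(w,u)\ge\kappa\,\frac dn\Big(\frac\beta{2^Bn}\Big)^{\Gamma/d}.$$
*In particular, reaching angle $\varepsilon$ with probability $1/2$ requires*
$$B\ge\frac d\Gamma\log_2\frac{\kappa d}{n\varepsilon}-\log_2(4n).$$

Even a search over $2^d$ hyper-parameter settings changes only the constant in the bound.

## 4 SVM+ recovers the target exactly

We now give SVM+ the ideal teacher of Vapnik and Vashist. Let $f_0$, with parameters $\theta_0=(w_0,b_0)$, minimize the hinge risk over all affine functions. Its *oracle slack* is $\xi=[1-Yf_0(X)]_+$.

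**Theorem 3.** *Suppose that $X$ has a density, that $\mathbb Ee^{t\|X\|}<\infty$ for some $t>0$, that $w_0\neq0$, and that $0<\mathbb E\xi<1$. For any $C>0$ and $\gamma\ge0$ there is $\Gamma$ such that for $n\ge\Gamma d$ the following holds with probability at least $1-e^{-n/\Gamma}$. Whenever $\max_i|\tilde x_i-\xi_i|\le\Delta\le1/\Gamma$, every solution of (2.4) satisfies*
$$\|\theta-\theta_0\|\le\Gamma\Delta .$$
*In particular, $\tilde x_i=\xi_i$ gives $\theta=\theta_0$.*

*In the noisy Gaussian model the assumptions hold with $\theta_0=(K_0u,0)$, where $K_0>0$ depends only on $\eta$. There $\Gamma$ depends only on $\eta$, $C$, and $\gamma$.*

In that model, SVM+ reaches excess risk $\varepsilon$ from $O(d)$ examples, and the slacks need only be accurate to order $\varepsilon$. WSVM needs $n^{1+O(1/d)}=\Omega(d/\varepsilon)$ with any rule.

This agrees with the theorem of Lapin et al. When SVM+ is exact, weights that make WSVM return $w_0$ do exist. By Corollary 2, they cannot be assigned one example at a time.

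## 5 How to choose the weights and the loss

### 5.1 Rules that attain the bounds

**Theorem 4.** *In the noisy Gaussian model there is a constant $\Gamma$ such that for $n\ge\Gamma d$ the following holds. In each case below, the rule ensures with probability at least $3/4$ that (2.3) has a solution and that all solutions obey the bound.*

*(a) For every standard loss, a rule with two values gives $\mathcal E(f)\le\Gamma d/n$.*

*(b) For the logistic loss and any $W\ge1$, a rule of log-range $W$ gives $\mathcal E(f)\le\Gamma d/(nW)$.*

*(c) For every light-tailed loss and any $\varepsilon>0$, some rule gives $\mathcal E(f)\le\varepsilon$.*

The rule in (a) drops the mislabeled examples and gives the others one large weight. The rules in (b) and (c) make the weight inversely proportional to the loss at the desired margin. Under a light tail, such a weight acts as a constraint on that margin.

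### 5.2 The optimal rates

For a given learner, let $\varepsilon^\star$ be the infimum of all $\varepsilon$ with the following property. Some per-example teacher ensures, with probability at least $1/2$, that a solution exists and that all solutions have $\mathcal E(f)\le\varepsilon$.

**Corollary 5.** *In the noisy Gaussian model, for $d$ large enough and $\Gamma d\le n\le2^d$, the values of $\varepsilon^\star$ are as follows.*

| Learner | Annotation | $\varepsilon^\star$ |
|---|---|---|
| SVM+ | one privileged feature | $0$ |
| WSVM, or any standard loss of polynomial type | arbitrary weight | $\Theta(d/n)$ |
| Logistic loss | weight of log-range $W\in[\log n,2^d]$ | $\Theta(d/(nW))$ |
| Any light-tailed loss | arbitrary weight | $0$ |

*Proof.* Combine Theorem 1 at $\beta=1/4$ with (2.2) and Theorems 3 and 4. ∎

For WSVM, a weight of unlimited precision is thus worth no more, up to a constant factor, than the single bit that tells whether the label is correct. For logistic regression, weights that span a ratio polynomial in $n$ gain only a factor $\log n$.

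### 5.3 Which losses let weights replace privileged features?

**Proposition 6.** *Let $\ell$ be standard and elementary, with at most polynomial growth at $-\infty$. If $\ell$ has a smallest zero $t_0$, assume that $\ell(t)\ge(t_0-t)^k$ just to the left of $t_0$, for some $k$. Then $\ell$ has polynomial type or is light-tailed.*

For these losses, in the setting of Corollary 5, weights match SVM+ if and only if the loss is light-tailed. Otherwise the optimal rate is $d/n$, and nothing lies in between.

## 6 Conclusion

SVM+ solutions are WSVM solutions on every fixed sample, yet a per-example teacher can do arbitrarily better with SVM+. We determined what the best weights achieve and found that the answer is governed by the tail of the loss.

Our results concern the linear kernel and a sufficiently large dimension, and the positive results use an idealized teacher. The lower bound holds for all $n\ge d$, but for $n$ beyond $2^{O(d)}$ it differs from the upper bound by the factor $n^{-O(1/d)}$. We have not determined whether this factor can be removed.

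## Appendix A: Tools

We use three known results.

**(T1)** (Bobkov and Chistyakov, 2015.) Let $\mathsf M(V)$ denote the essential supremum of the density of $V$. For independent random vectors in $\mathbb R^p$ with bounded densities,
$$\mathsf M\Big(\sum_iV_i\Big)^{-2/p}\ge e^{-1}\sum_i\mathsf M(V_i)^{-2/p}.$$

**(T2)** The real exponential field is o-minimal (Wilkie, 1996). Hence a definable function of one variable is $C^2$ off a finite set and has one-sided limits in $[-\infty,\infty]$ (van den Dries, 1998). A definable family of sets has finite VC dimension $V$ (Laskowski, 1992), so by Sauer's lemma it has at most $(m+1)^V$ traces on $m$ points.

**(T3)** Call a random vector $\zeta\in\mathbb R^k$ *$\kappa$-balanced* if $\mathbb P(\langle h,\zeta\rangle\le-\kappa)\ge2\kappa$ for all unit $h$. Uniform convergence for halfspaces (Anthony and Bartlett, 1999) gives $\Gamma=\Gamma(\kappa)$ with the following property. Among $n\ge\Gamma k$ independent copies, with probability at least $1-e^{-n/\Gamma}$, every $h\in\mathbb R^k$ has $\langle h,\zeta_i\rangle\le-\kappa\|h\|$ for at least $\kappa n$ indices.

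The next lemma excludes cancellation. Its random perturbation step is in the spirit of Livshyts (2021).

**Lemma 7.** *Let $g_1,\dots,g_n\in\mathbb R^p$ be independent with densities at most $M^p$. Fix $a\in\mathbb R^n$, an index set $D$ with $|D|\le p/2$, $H>0$, and $0<\tau\le1/4$. Consider the event that $\max_i\|g_i\|\le H\sqrt p$ and that some $\alpha$, equal to $a$ outside $D$, satisfies*
$$\|\alpha_D\|\le1,\qquad\|\alpha\|\ge\tfrac34,\qquad\Big\|\sum_i\alpha_ig_i\Big\|\le\tau H\sqrt p .$$
*Its probability is at most $(120MH\sqrt\tau)^p$.*

*Proof.* A ball of radius $r$ in $\mathbb R^k$ has volume at most $(r\sqrt{2\pi e/k})^k$. For a fixed $\alpha$ with $\|\alpha\|\ge1/2$, (T1) bounds the density of $\sum\alpha_ig_i$ by $(2\sqrt eM)^p$. Hence
$$\mathbb P\Big(\Big\|\sum_i\alpha_ig_i\Big\|\le2\tau H\sqrt p\Big)\le(28MH\tau)^p .$$
This settles the case $D=\emptyset$.

Let $k=|D|\ge1$. Let $Z$ be the volume of the set of $\alpha_D\in\mathbb R^k$ with $\|\alpha_D\|\le2$ whose extension by $a$ satisfies $\|\alpha\|\ge1/2$ and $\|\sum\alpha_ig_i\|\le2\tau H\sqrt p$. By Fubini's theorem,
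$$\mathbb EZ\le\big(2\sqrt{2\pi e/k}\big)^k(28MH\tau)^p.$$

Suppose the event occurs. Add to its witness a vector $\chi$ uniform on $[-\tau/\sqrt k,\tau/\sqrt k]^D$. Then $\|\chi\|\le1/4$ and $\mathbb E_\chi\|\sum\chi_ig_i\|^2\le\tau^2H^2p/3$. So at least half of the perturbed vectors are counted by $Z$, and $Z\ge\frac12(2\tau/\sqrt k)^k$. Markov's inequality bounds the probability by $2(\sqrt{2\pi e}/\tau)^k(28MH\tau)^p$, and the claim follows from $k\le p/2$. ∎

**Lemma 8.** *Let (2.5) hold on a component $I$ of $\mathbb R\setminus\Sigma$, and let $t,t'\in I$.*

*(a) If $|t'-t|\le r\operatorname{dist}(t,\Sigma)$ with $r\le1/(4A)$, then $|\psi(t)-\psi(t')|\le4Ar|\psi(t')|$. In particular, $|\psi(t)|\le2|\psi(t')|$.*

*(b) If $t$ and $t'$ are at distance at least $\sigma$ from $\Sigma$, then $|\psi(t')|\le(1+|t-t'|/\sigma)^{2A}|\psi(t)|$.*

*Proof.* By Grönwall's inequality, either $\psi\equiv0$ on $I$ or $\psi$ has no zero there. In the second case, $|\log(\psi(t)/\psi(t'))|$ is at most $A$ times the integral of $1/\operatorname{dist}(\cdot,\Sigma)$ between $t$ and $t'$.

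In (a) the integral is at most $2r$, and $|e^x-1|\le2|x|$ for $|x|\le1/2$. In (b) an intermediate point $x$ has distance at least $\sigma+\min\{|x-t|,|x-t'|\}$ from $\Sigma$. The integral is then at most $2\log(1+|t-t'|/\sigma)$. ∎

## Appendix B: Technical proofs

### B.1 Proof of Theorem 1

**Parameters.** Put
$$p=d-1,\qquad R=2^pnW/\beta,\qquad\Lambda=R^{1/p}\ge2 .$$
Implied constants depend only on $\ell$ and $L$. Every constant is at most $\Lambda^{O(1)}$. Also $e^{O(p)}\le R^{O(1)}$ and $\log R\le\Lambda p$.

In case (i) let $q=2|\Sigma|$ and $Q=1$. In case (ii) let $q=3$, $Q=\lceil4\Lambda W\rceil+1$, and $A=1$. Define
$$\rho=\Lambda^{-\lambda_1}\frac p{nQ},\qquad\vartheta=\Lambda^{-\lambda_2},\qquad N=\lceil R^{8A+3}\rceil .$$
The constant $\lambda_1$ is chosen in Step 1 and $\lambda_2$ in Steps 4–6. No $O(1)$ below depends on them. We choose $d_0$ last. Since $\Lambda^p=R$, we may then assume that each fixed power of $\Lambda$ that occurs is at most $\sqrt R$. In particular, $Q\le R^2$, $1/\rho\le R^2$, and $R^{-2}\le\vartheta/n$. We also require $\log d_0\ge\max\{1,\lambda_2\}$.

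We show that, with probability at least $1-6/R\ge1-\beta$, no stationary point has the form
$$w=K(u+v),\qquad K\ne0,\quad v\in u^\perp,\quad\|v\|\le\vartheta^2\rho .\tag{B.1}$$
Every stationary $w\neq0$ then has $\angle(w,u)\ge\vartheta^2\rho/2$. This gives the theorem, because $Q\le6\Lambda W$ and $\Lambda\le2(nW/\beta)^{2/d}$.

**Step 1: properties of the inputs.** Assign to $t\in\mathbb R$ the *cell index* $\lfloor t/\rho\rfloor$. Let $T$ be a union of $q$ arithmetic progressions of $Q$ terms each, with common difference zero allowed. Let $J(T)$ be the set of cell indices of its points, each truncated to $[-\lceil R^3\rceil,\lceil R^3\rceil]$. Let $\mathcal J$ be the family of all such sets.

The truncated indices of one progression are determined by the position of its two parameters in an arrangement of $O(QR^3)$ lines. Therefore $|\mathcal J|\le R^{O(1)}$. For $J\in\mathcal J$ write
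$$k_i=\operatorname{dist}(\lfloor s_i/\rho\rfloor,J),\qquad\omega_i=k_i^{1/4},\qquad\omega(D)=\sum_{i\in D}\omega_i .$$
Each of the following three events fails with probability at most $1/R$.

**(E1)** *With $H=\Lambda^{O(1)}$, we have $\max_i\|x_i\|\le H\sqrt p$ and $\|\sum_ix_ix_i^\top\|\le H^2n$. In particular, $|s_i|\le R$ for all $i$.*

By (2.1), $\mathbb E\exp(\sum_{i\in D}\langle h,x_i\rangle^2/L^2)\le L^{|D|}$ for a fixed unit $h$. Apply Markov's inequality to the singletons and to $D=\{1,\dots,n\}$. Then take a union bound over a $1/2$-net of the sphere of size at most $5^d$.

**(E2)** *For all $J\in\mathcal J$ and all integers $k\ge1$, at most $kp/20$ indices have $k_i\le k$.*

The count is binomial with mean at most $3kqQL\rho n=3kqL\Lambda^{-\lambda_1}p$. By the Chernoff bound, it exceeds $kp/20$ with probability at most $(60eqL\Lambda^{-\lambda_1})^{kp/20}$. Fix $\lambda_1$ so that the sum over $k$ and $J$ is at most $1/R$.

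**(E3)** *For all $J\in\mathcal J$ and all $h$ in a fixed $1/2$-net, of size at most $5^p$, of the unit sphere of $u^\perp$,*
$$\sum_{D\subseteq\{1,\dots,n\}}\exp\Big(\sum_{i\in D}\langle h,g_i\rangle^2/L^2-\omega(D)\Big)\le R^{O(1)} .$$

The left side equals $\prod_i\big(1+e^{\langle h,g_i\rangle^2/L^2-\omega_i}\big)$. Applying (2.1) to each cell bounds its expectation by
$$\exp\Big(nL\rho\sum_{j\in\mathbb Z}e^{-\operatorname{dist}(j,J)^{1/4}}\Big)\le e^{O(n\rho Q)}\le e^{O(p)}.$$
Markov's inequality and a union bound give (E3).

Event (E3) has two consequences. First, for each $J$ at most $R^{O(1)}$ sets $D$ have $\omega(D)\le p$. Second, every $D$ satisfies $\|\sum_{i\in D}g_ig_i^\top\|\le4L^2(\omega(D)+O(\log R))$. Integrating this over the level sets of any numbers $\phi_i\ge0$ gives
$$\Big\|\sum_i\phi_ig_ig_i^\top\Big\|\le\Lambda^{O(1)}\Big(p\max_i\phi_i+\sum_i\phi_i\omega_i\Big).\tag{B.2}$$

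**Step 2: types.** We round each weight $c$ down to the nearest point $\bar c$ of a deterministic grid.

In case (i), let $F^{-1}$ be the quantile function of the marginal law of $c$. Use the grid
$$\big\{(l/N)\,F^{-1}(m/N):\ 0\le l\le N,\ 0<m<N\big\}.$$
The weights are distributed as $F^{-1}(U_i)$ with independent uniform $U_i$. With probability at least $1-n^2/N\ge1-1/R$, no two $U_i$ share an interval $[m/N,(m+1)/N)$. In that case, for any $i\neq j$, some quantile $F^{-1}(m/N)$ lies weakly between $c_i$ and $c_j$. This gives:

**(E4)** *If $i\ne j$ and $c_i\le c_j$, then $0\le c_i-\bar c_i\le c_j/N$.*

In case (ii), use the grid $\{0\}\cup\{c_0e^{l/N}:0\le l\le NW\}$. Then $0\le c_i-\bar c_i\le c_i/N$ always holds.

Let $\bar s_i$ be $s_i$ rounded down to a multiple of $\rho/N$. It has the same cell index as $s_i$. The *type* of example $i$ is $(y_i,\bar c_i,\bar s_i)$ if $|s_i|\le R$, and a special symbol otherwise. There are $R^{O(1)}$ types, so the following fails with probability at most $1/R$.

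**(E5)** *Every observed type has probability at least $R^{-O(1)}$.*

Each type is a function of one triple $(x_i,y_i,c_i)$. Conditionally on all the types, the $g_i$ are therefore independent. Under (E5) their conditional densities are at most $L^pR^{O(1)}=M^p$, where $M=\Lambda^{O(1)}$.

**Step 3: no cancellation.** We define two finite families that depend only on the types.

The family $\mathcal D$ consists of the sets $D'\cup D''$ of size at most $p/2$, where $\omega(D')\le p$ for some $J\in\mathcal J$ and $|D''|\le q+2$. Under (E3), $|\mathcal D|\le R^{O(1)}$.

For real $K$ and $b$ put
$$\bar t_i=y_i(K\bar s_i+b),\qquad a_i=\bar c_iy_i\psi(\bar t_i).$$
For $\mu>0$, obtain $\hat a_i$ by truncating $\mu a_i$ to $[-3,3]$ and rounding down to a multiple of $1/N$. The family $\mathcal A$ consists of all vectors $\hat a$ that arise as $(K,b,\mu)$ varies. Such a vector is determined by the trace of the definable set
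$$\{(c,y,s,r):\ \mu cy\,\psi(y(Ks+b))\ge r\}$$
on the $n(6N+1)$ points $(\bar c_i,y_i,\bar s_i,l/N)$ with $|l|\le3N$. By (T2), $|\mathcal A|\le R^{O(1)}$.

Condition on any list of types that has no special symbol, satisfies (E5), and obeys the bound on $|\mathcal D|$. Apply Lemma 7 to each pair in $\mathcal D\times\mathcal A$. A suitable $\tau=\Lambda^{-O(1)}$ makes the total probability at most $1/R$. So, with probability at least $1-6/R$, events (E1)–(E5) hold together with:

**(E6)** *If $D\in\mathcal D$, and $\alpha'$ equals some $\hat a\in\mathcal A$ outside $D$, with $\|\alpha'_D\|\le1$ and $\|\alpha'\|\ge3/4$, then $\|\sum_i\alpha_i'g_i\|\ge\Lambda^{-O(1)}\sqrt p$.*

The rest of the proof is deterministic. Assume these events, and suppose that a stationary point satisfies (B.1). Its coefficient vector $\alpha$ is nonzero because $w\neq0$. Write $t_i=y_if(x_i)$, and take $\bar t_i$ and $a_i$ at the $K$ and $b$ of this point.

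**Step 4: few examples are exceptional.** In case (ii) we first define
$$t_*=\big[\min\{t_i:c_i>0\}\big]_+,\qquad\Sigma=\{0\}\cup\{t_*,t_*+1,\dots,t_*+Q-1\}.$$
In both cases let $T=\{t:Kt+b\in\Sigma\cup(-\Sigma)\}$ and $J=J(T)$, which belongs to $\mathcal J$. For $k_i\ge2$ put
$$r_i=\frac{|\langle v,g_i\rangle|}{k_i\rho}.$$
Summing (E2) over dyadic ranges gives $\sum_{k_i\ge2}k_i^{-3/2}=O(p)$. Apply (B.2) with $\phi_i=k_i^{-7/4}\mathbf 1\{k_i\ge2\}$, and use $\|v\|\le\vartheta^2\rho$. This yields
$$\sum_{k_i\ge2}\omega_ir_i^2\le\Lambda^{O(1)}\vartheta^4p.\tag{B.3}$$

Call $i$ *ordinary* if $k_i\ge2$ and $r_i\le\vartheta$. Let $D'$ be the set of all other indices. By (E2) and (B.3), both $|D'|$ and $\omega(D')$ are at most $p/20+\Lambda^{O(1)}\vartheta^2p$. This is at most $p/10$ for large $\lambda_2$.

Let $i$ be ordinary. Since $|s_i|\le R$, truncation can only have moved cell indices closer to that of $s_i$. Hence $\operatorname{dist}(\bar s_i,T)\ge(k_i-1)\rho$, and
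$$\operatorname{dist}(\bar t_i,\Sigma)\ge|K|k_i\rho/2\ge|K|\rho .$$
It follows that
$$|t_i-\bar t_i|\le|K|\big(|\langle v,g_i\rangle|+\rho/N\big)\le(2r_i+1/N)\operatorname{dist}(\bar t_i,\Sigma).\tag{B.4}$$
For large $\lambda_2$ we have $2r_i+1/N\le1/(4A)$. So $t_i$ and $\bar t_i$ lie in the same component of $\mathbb R\setminus\Sigma$, and $\alpha_i=c_iy_i\psi(t_i)$.

In case (i), group the ordinary indices by label and by this component. There are at most $q+2$ groups. Let $D''$ contain one index of largest weight from each group. In case (ii), let $D''=\emptyset$. In both cases $D=D'\cup D''$ belongs to $\mathcal D$.

**Step 5: the other coefficients are nearly determined.** We claim that
$$|\alpha_i-a_i|\le8Ar_i|\alpha_i|+\frac\vartheta n\|\alpha\|\qquad\text{for }i\notin D.\tag{B.5}$$
If (2.5) holds on the component of $t_i$, then (B.4) and Lemma 8(a) give
$$|\alpha_i-a_i|\le(8Ar_i+4A/N)|\alpha_i|+(c_i-\bar c_i)|\psi(\bar t_i)|.\tag{B.6}$$

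*Case (i).* Let $j\in D''$ be the index chosen from the group of $i$. Since $y_i=y_j$, we have $|\bar t_i-\bar t_j|\le3R|K|$. Lemma 8(b) with $\sigma=|K|\rho$ gives $|\psi(\bar t_i)|\le R^{8A}|\psi(\bar t_j)|$. By (E4), and by Lemma 8(a) applied to $j$, the last term of (B.6) is at most $2R^{8A}|\alpha_j|/N$. The claim follows from $(4A+2R^{8A})/N\le R^{-2}\le\vartheta/n$.

*Case (ii).* If $c_i=0$, then $\alpha_i=a_i=0$. So assume $c_i>0$, which excludes $t_i\in(0,t_*)$. Here $\psi(t)=1/(1+e^t)$ and $|\psi'|/\psi\le\min\{1,e^t\}$. Thus (2.5) holds with $A=1$ on $(-\infty,0)$ and on the components of length one. On these components the last term of (B.6) is at most $2|\alpha_i|/N$, and the claim follows.

It remains to treat the component $(t_*+Q-1,\infty)$. The index that defines $t_*$ shows that $\|\alpha\|\ge c_0e^{-t_*}/2$. The numbers $y_i\alpha_i$ and $y_ia_i$ both lie in $[0,c_0e^{W-t_*-Q+1}]$. Hence
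$$|\alpha_i-a_i|\le2e^{W-4\Lambda W}\|\alpha\|.$$
Since $W\ge\log n\ge\max\{1,\lambda_2\}$, we have $\log(2n/\vartheta)\le2W+\Lambda W\le4\Lambda W-W$. This proves (B.5).

**Step 6: the contradiction.** Take $\mu=1/\|\alpha\|$. Let $\alpha'$ equal $\mu\alpha$ on $D$ and $\hat a$ outside $D$. For large $\lambda_2$, (B.5) gives $|\mu a_i|\le2$ outside $D$, so no truncation occurs there. The difference $\chi=\mu\alpha-\alpha'$ vanishes on $D$, and elsewhere
$$|\chi_i|\le8Ar_i|\mu\alpha_i|+2\vartheta/n .$$
Thus $\|\chi\|\le(8A+2)\vartheta\le1/4$, and (E6) applies to $\alpha'$.

By the Cauchy–Schwarz inequality, (B.2), (B.3), and (E1),
$$\Big\|\sum_i\chi_ig_i\Big\|\le8A\Big\|\sum_{i\notin D}r_i^2g_ig_i^\top\Big\|^{1/2}+2\vartheta H\le\Lambda^{O(1)}\vartheta\sqrt p .$$
Splitting $w=\sum_i\alpha_ix_i$ along $u$ and $u^\perp$ gives $\sum_i\alpha_ig_i=v\sum_i\alpha_is_i$. Since $\rho\le p/n$ and $p\le n$,
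$$\Big\|\sum_i\mu\alpha_ig_i\Big\|\le\vartheta^2\rho H\sqrt n\le\vartheta^2H\sqrt p .$$
Together these bounds give $\|\sum_i\alpha'_ig_i\|\le\Lambda^{O(1)-\lambda_2}\sqrt p$. For a large constant $\lambda_2$ this contradicts (E6). ∎

### B.2 Proof of Theorem 3

**A good event.** Let $\zeta=Y(X,1)\mathbf 1\{\xi>0\}$. Since $X$ has a density and $w_0\ne0$, the hinge risk is differentiable at $\theta_0$, and optimality gives $\mathbb E\zeta=0$. Hence
$$\mathbb E\xi=\mathbb P(\xi>0)-\langle\theta_0,\mathbb E\zeta\rangle=\mathbb P(\xi>0).$$
So both $\xi>0$ and $\xi=0$ have positive probability.

For each unit $h$, the variable $\langle h,\zeta\rangle$ has mean zero and is not almost surely zero. It is therefore negative with positive probability. By compactness of the sphere, $\zeta$ is $\kappa$-balanced for some $\kappa>0$. Decrease $\kappa$ so that $\mathbb E\xi\in[2\kappa,1-2\kappa]$. By (T3) and Chernoff bounds, the following hold with the stated probability:

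1. Every $h\in\mathbb R^{d+1}$ has $\langle h,z_i\rangle\le-\kappa\|h\|$ for some $i$ with $\xi_i>0$.
2. Some $\xi_i$ is zero.
3. The mean $\hat\xi=n^{-1}\sum_i\xi_i$ lies in $[\kappa,1-\kappa]$.

**The solution on this event.** Let $(\theta,\tilde w,\tilde b)$ solve (2.4). Put $b'=\tilde b+|\tilde w|\Delta$ and $\sigma=\tilde w+b'-1$. The point $(\theta,\tilde w,b')$ satisfies the constraints with $\xi_i$ in place of $\tilde x_i$. Property 2 gives $b'\ge0$. If $\xi_i>0$, then $\xi_i=1-\langle\theta_0,z_i\rangle$, and the first constraint reads
$$\langle\theta-\tilde w\theta_0,z_i\rangle\ge-\sigma .$$
Property 1 gives $\sigma\ge\kappa\|\theta-\tilde w\theta_0\|$. With $r=\sigma+b'\ge0$ we obtain
$$|\tilde w-1|\le r,\qquad\|\theta-\theta_0\|\le(\kappa^{-1}+\|\theta_0\|)\,r.\tag{B.7}$$

We compare the solution with the feasible point $(\theta_0,1,\Delta)$, whose mean slack is at most $\hat\xi+2\Delta$. The mean slack of the solution is at least
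$$\tilde w\hat\xi+b'-2|\tilde w|\Delta=\hat\xi+\sigma\hat\xi+b'(1-\hat\xi)-2|\tilde w|\Delta\ge\hat\xi+\kappa r-2(1+r)\Delta .$$
By convexity and (B.7), the quadratic terms of the solution are smaller than those of the comparison point by at most $\Gamma_1r$, where $\Gamma_1=\|\theta_0\|(\kappa^{-1}+\|\theta_0\|)+\gamma$. Optimality gives
$$nC(\kappa r-2r\Delta-4\Delta)\le\Gamma_1r .$$
If $\Delta\le\kappa/8$ and $nC\ge4\Gamma_1/\kappa$, then $r\le8\Delta/\kappa$. Now (B.7) proves the first part.

**The noisy Gaussian model.** The variables $m=Ys$, $Yg$, and $Y$ are independent. The second is standard Gaussian on $u^\perp$, and the third is a uniform sign. The convex hinge risk is therefore invariant under $(Ku+v,b)\mapsto(Ku-v,-b)$, and it suffices to minimize $\mathbb E[1-Km]_+$ over $K$.

This function is positive, has value 1 and negative slope at $K=0$, and tends to infinity with $K$. It has a minimizer $K_0>0$, and $0<\mathbb E\xi<1$. Both $K_0$ and the law of $\xi$ depend only on $\eta$.

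Write a unit vector as $h=(h_1u+h',h_0)$ with $h'\in u^\perp$. With a probability bounded below in terms of $\eta$, we have simultaneously
$$h_1m\le0,\qquad K_0|m|\in[\tfrac13,\tfrac12],\qquad\langle h',Yg\rangle\le-\|h'\|,\qquad h_0Y=-|h_0| .$$
Then $\xi>0$ and $\langle h,\zeta\rangle\le-\min\{1,1/(3K_0)\}$. Hence $\kappa$ depends only on $\eta$. ∎

### B.3 Proof of (2.2) and Theorem 4

The excess risk is $1-2\eta$ times the probability that $f(X)$ and $s$ differ in sign. If $\langle w,x\rangle$ and $\langle u,x\rangle$ have opposite signs, such a disagreement occurs at $x$ or at $-x$, whatever $b$ is. The set of these $x$ has probability $\angle(w,u)/\pi$, which proves the first inequality. For $K>0$, a disagreement implies $|s|\le|\langle v,g\rangle+b|/K$. Conditioning on $g$ proves the second.

Put $m_i=y_is_i$ and $\zeta_i=y_i(g_i,1)$. The vectors $\zeta_i$ are independent of the $m_i$. They are $\kappa$-balanced with $\kappa=0.03$, since $\mathbb P(\langle h,\zeta_i\rangle\le-1)\ge\frac12\mathbb P(N(0,1)\le-1)>0.07$ for unit $h$.

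Let $I$ be $(0,\Delta]$ or $[1,1+\Delta]$, where $\Delta=\Gamma_0d/n\le1$. Let $n'$ be the number of examples with $m_i\in I$, and let $\nu=\mathbb En'$. For a large constant $\Gamma_0$, (T3) and a Chernoff bound give the following event with probability at least $0.9$.

**(G)** *We have $\nu/2\le n'\le2\nu$, and every $h$ has $\langle h,\zeta_i\rangle\le-\kappa\|h\|$ for at least $\kappa n'$ of the examples with $m_i\in I$.*

**Part (a).** Take $I=(0,\Delta]$ and $c=c^*\mathbf 1\{m>0\}$. Under (G) both labels receive positive weight, so the objective is coercive and has a minimizer. Comparison with $((c^*)^{1/4}u,0)$ shows that every minimizer satisfies
$$\sum_{m_i>0}\ell(y_if(x_i))\le\tfrac12(c^*)^{-1/2}+\sum_{m_i>0}\ell\big((c^*)^{1/4}m_i\big).$$
The right side tends to zero almost surely as $c^*\to\infty$. Fix $c^*$ so that it is below $\ell(0)$ with probability $0.9$.

Write $w=Ku+v$. Then $Km_i+\langle(v,b),\zeta_i\rangle>0$ whenever $m_i>0$. Applying (G) to $h=(v,b)$ gives $K>0$ and $\|(v,b)\|/K\le\Delta/\kappa$. Now use (2.2).

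**A common construction for (b) and (c).** Take $I=[1,1+\Delta]$ and $M=1+4/\kappa$. Suppose that $K,\epsilon>0$ satisfy
$$\ell(K(m-\epsilon))\ge M\ell(Km)>0\qquad\text{for all }m\in I.\tag{B.8}$$
Use the rule
$$c=\frac{M\epsilon K^2}{\nu\,\ell(K(m-\epsilon))}\,\mathbf 1\{m\in I\}.$$
For $m_i\in I$, the function $\varphi_i(t)=\nu c_i\ell(K(m_i+t))/K^2$ is convex and nonnegative, with $\varphi_i(-\epsilon)=M\epsilon$ and $\varphi_i(0)\le\epsilon$. Hence, for all $t$,
$$\varphi_i(t)-\varphi_i(0)\ge(M-1)[-t]_+-M\epsilon .$$

Write $\theta=K((u,0)+\delta)$, where $\delta$ has the coordinate $\delta_1$ along $u$ and the remaining part $\delta'$. Let $\Phi(\delta)$ be the objective divided by $K^2$. Under (G),
$$\Phi(\delta)-\Phi(0)\ge\delta_1+\frac2\kappa S-2M\epsilon,\qquad S=\frac1{n'}\sum_{m_i\in I}\big[-\delta_1m_i-\langle\delta',\zeta_i\rangle\big]_+ .$$
Since $1\le m_i\le2$, event (G) also gives
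$$S\ge\kappa\big[\kappa\|\delta'\|-2\delta_1\big]_+\ \text{ if }\delta_1\ge0,\qquad S\ge\kappa\big(\kappa\|\delta'\|+|\delta_1|\big)\ \text{ if }\delta_1<0 .$$
In both cases $\delta_1+2S/\kappa\ge\kappa\|\delta\|/4$, where the first case uses $2[x]_+\ge x/4$. So minimizers exist, and all of them satisfy $\|\delta\|\le8M\epsilon/\kappa$. If $\epsilon$ is below a small constant, (2.2) gives $\mathcal E(f)=O(\epsilon)$.

**Part (b).** Take $K=W/\Delta$ and $\epsilon=\log(2M)/K=O(d/(nW))$. This is small enough when $n\ge\Gamma d$. For $t\ge0$ the logistic loss lies between $e^{-t}/2$ and $e^{-t}$, so (B.8) holds. Since $|\ell'|\le\ell$, the rule has log-range $K\Delta=W$.

**Part (c).** Fix any small $\epsilon>0$. On $I$ we have $m/(m-\epsilon)\ge1+\epsilon/2$. Monotonicity and the light tail give (B.8) for all large $K$. ∎

### B.4 Proof of Proposition 6

By (T2), $\ell$ is $C^2$ off a finite set $\Sigma$. We may assume that $\Sigma$ contains $0$, and $t_0$ if it exists. The function $\psi$ is nonincreasing off $\Sigma$, positive where $\ell>0$, and zero beyond $t_0$.

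On each component where $\psi>0$, the function $\operatorname{dist}(t,\Sigma)|\psi'(t)|/\psi(t)$ is continuous and definable. It therefore has a limit in $[0,\infty]$ at each end. If all these limits are finite, (2.5) holds.

If a limit is infinite, integration shows that $\psi$ tends to $0$ or $\infty$ at that end faster than any power. At a finite end, $\psi$ is bounded. It is also bounded away from zero there, except at $t_0$, where $\psi(t)\ge\ell(t)/(t_0-t)\ge(t_0-t)^{k-1}$. At $-\infty$, $\psi$ is bounded away from zero, and $\psi(t)\le\ell(t-1)$ grows at most polynomially.

Only the end $+\infty$ remains. In that case $\ell>0$ and $\psi(\lambda t)/\psi(t)\to0$ for every $\lambda>1$. Hence $\ell(\lambda t)=\lambda\int_t^\infty\psi(\lambda r)\,dr=o(\ell(t))$, and $\ell$ is light-tailed. ∎
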